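# The Speed of Learning without Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many mistakes a decision maker must make if she sees only her own payoffs and obeys the axioms of Mengel and Rivas (2010). Payoffs are nonnegative and light-tailed, and one action is best in expectation by a fixed margin. For each $\delta>0$, some procedure satisfying all eight axioms makes $O(t^\delta)$ expected mistakes in $t$ periods in every such environment. No such procedure achieves this for all $\delta$ at once. If the Boundedness axiom is dropped, $O(\omega(t)\log t)$ is attainable for any prescribed $\omega(t)\to\infty$. Already with two actions, the remaining axioms rule out attaining $O(\log t)$ in every environment.

*JEL Classification:* D83.

*Keywords:* Counterfactuals, Multi-armed Bandits, Regret, Reinforcement Learning.

## 1 Introduction

Consider a firm that orders from one of several suppliers each week and learns only how that supplier performed. Suppose it keeps one number per supplier, which summarizes the satisfaction obtained so far, and bases its next order on these numbers alone. It has no separate record of the number of orders and computes no averages. Such a firm can find the best supplier eventually. We ask how many orders it must waste on the way.

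Mengel and Rivas (2010), henceforth MR, describe this behavior by eight axioms. Their main conclusion is that the axioms lead to the proportional rule of Roth and Erev (1995), and hence, by Rustichini (1999), to the best action in the long run. Beggs (2005) and Hopkins and Posch (2005) prove related convergence results.

The proportional rule is slow. With two actions whose bounded i.i.d. payoffs have means $\mu_1>\mu_2>0$, its number of mistakes is almost surely of order $t^{\mu_2/\mu_1}$ (May and Flournoy, 2009; Zhang, 2011). This is nearly linear when the means are close. Nonlinear weights, studied for urns by Gottfried and Grosskinsky (2023), might seem a remedy, but we show that they cannot lower this exponent in expectation. Rates at or near the $\log t$ benchmark of Lai and Robbins (1985) have, as far as we know, been obtained only by procedures outside the axioms.

We show that the axioms allow much faster learning. Call an environment *regular* if payoffs are nonnegative, have uniformly bounded exponential moments, and one action is always best in expectation by a fixed margin. Our results on the expected number of mistakes are as follows.

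| Axioms | Attainable in all regular environments, for any number of actions | Not attainable in all regular environments |
|---|---|---|
| All eight | $O(t^\delta)$, for any given $\delta>0$ | $t^{o(1)}$ |
| All but Boundedness | $O(\omega(t)\log t)$, for any given $\omega(t)\to\infty$ | $O(\log t)$, with two actions |

Our procedures also choose the best action with probability tending to one. They need no knowledge of the horizon, the margin or the scale of payoffs. The last entry in the table goes beyond the Lai–Robbins bound, since unrestricted procedures attain $O(\log t)$ in the environments used to prove it.

Section 2 sets out the model. Sections 3 and 4 treat updating and choice, and explain why the axioms admit more procedures than MR state. Section 5 proves the results in the table. Section 6 compares them with earlier work, and Section 7 concludes.

## 2 The Model

In each period $t=0,1,\dots$ the decision maker picks one of $n\ge2$ actions. Action $i$ would pay $\pi_i^t\ge0$, and she observes only the payoff of the action she picks. She holds propensities $\theta^t\in\mathbb R_+^n$, starting from a given $\theta^0$ with positive entries.

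A *procedure* $(T,p)$ consists of an updating rule $T$, which revises propensities given the action and its payoff, and a choice function $p$, which maps positive propensities to probabilities. Let $\mathcal F_t$ represent everything that happened before period $t$. Given $\mathcal F_t$, the action is drawn from $p^t=p(\theta^t)$ independently of $\pi^t$.

**Definition 1.** *An environment is regular if there are $\eta,\Delta>0$ such that $E[e^{\eta\pi_i^t}\mid\mathcal F_t]$ is bounded by a constant, uniformly in $i$ and $t$, and one action $i^*$ satisfies $E[\pi_{i^*}^t-\pi_j^t\mid\mathcal F_t]\ge\Delta$ for all $j\ne i^*$ and all $t$.*

This covers bounded i.i.d. payoffs with a unique best action. It also covers a player with a strictly dominant action in a finite game with nonnegative payoffs, whatever her opponents do.

A *mistake* is a play of an action other than the best one. Let $W(t)$ be the expected number of mistakes in the first $t$ periods. In a regular environment, $W(t)$ is within constant factors of expected regret. A procedure is *efficient* in an environment if $p_{i^*}^t\to1$ almost surely. Constants in $O(\cdot)$ may depend on the procedure, the environment and $\theta^0$.

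## 3 Axioms on the Updating Rule

We use MR's axioms, except that their differentiability requirement is weakened to continuity. This strengthens our lower bounds. Our upper bounds are attained with differentiable updating rules.

**Axiom 1 (Anonymity).** *$T$ commutes with relabeling the actions.*

**Axiom 2 (Monotonicity).** *The new propensity of the action played is strictly increasing in its old propensity and in its payoff.*

**Axiom 3 (Continuity).** *$T$ is continuous in propensities and payoffs.*

**Axiom 4 (Weak Sum).** *Take two histories in which action $i$ has the same initial propensity in $\mathbb R_+$ and the same number of plays. Its final propensity is weakly higher in the first if and only if its total payoff is weakly higher in the first.*

These axioms say that each propensity is a transformation of a running total, which we call the action's *score*. The argument is a version of the classical solution of the translation equation (Aczél, 1966).

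**Proposition 1.** *$T$ satisfies Axioms 1–4 if and only if there are an increasing homeomorphism $f$ of $\mathbb R_+$ and a constant $\rho\ge0$ such that the scores $s_i^t=f^{-1}(\theta_i^t)$ obey*
$$s_i^{t+1}=\begin{cases}s_i^t+\pi_i^t+\rho&\text{if $i$ is played,}\\ s_i^t&\text{otherwise.}\end{cases}$$

*Proof.* Every such rule satisfies the axioms. Conversely, apply Weak Sum to histories with zero, one and two plays of $i$. An action that is not played keeps its propensity. An action played with propensity $\theta$ and payoff $\pi$ moves to some $\phi(\theta,\pi)$, where $\phi$ is common to all actions by Anonymity. Finally, $\phi(\phi(\theta,\pi),\pi')$ depends only on $\theta$ and $\pi+\pi'$.

Put $\psi(x)=\phi(0,x)$ and $\phi_0(\theta)=\phi(\theta,0)$. Then
$$\phi(\psi(x),\pi)=\phi_0(\psi(x+\pi)).\tag{1}$$
If $\psi$ had a finite limit $z$ at infinity, (1) would give $\phi(z,\pi)=\phi_0(z)$ for all $\pi$, contrary to Monotonicity. Hence $h=\psi^{-1}\circ\phi_0$ is well defined, continuous and strictly increasing, with $h(0)=0$. Next,
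$$\phi_0(\phi(\theta,\pi))=\phi(\phi_0(\theta),\pi)=\phi(\psi(h(\theta)),\pi)=\phi_0(\psi(h(\theta)+\pi)),$$
so $\phi(\theta,\pi)=\psi(h(\theta)+\pi)$. Substituting this in (1) at $x=0$ gives $h(\psi(\pi))=\pi+\rho$, where $\rho=h(\psi(0))\ge0$. Thus $h$ is unbounded and $h(\phi(\theta,\pi))=h(\theta)+\pi+\rho$. Take $f=h^{-1}$. ∎

### 3.1 Discussion of Linearity

Proposition 1 of MR asserts that updating must be linear. The axioms do not force this. For example, $\phi(\theta,\pi)=(1+\theta)e^\pi-1$ is smooth and satisfies all four. Our lower bounds therefore allow any $f$ and $\rho$. References to MR's statements are to the 2010 working paper; we have not compared them with those of the journal version.

## 4 Axioms on the Choice Function

**Axiom 5 (Anonymity).** *$p$ commutes with relabeling the actions.*

**Axiom 6 (Monotonicity).** *Raising $\theta_i$ strictly raises $p_i$.*

**Axiom 7 (Continuity).** *$p$ is continuous.*

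**Axiom 8 (Boundedness).** *There is $\kappa\ge1$ such that $p_i(\theta)/\theta_i\le\kappa\,p_j(\theta)/\theta_j$ for all $i,j,\theta$.*

We now build the choice functions used for the upper bounds. Take sequences $\beta_m,\gamma_m\ge1$, $m\ge0$, such that $\beta_m\ge2\beta_{m-1}$ and the ratios $g_m=\gamma_m/\gamma_{m-1}\ge2$ are nondecreasing and tend to infinity. Put
$$a_{k,l}=\beta_k\gamma_{k+l},\qquad b_{k,l}=\beta_l\gamma_{k+l}.$$

The idea is a sequence of races. Two actions at levels $k$ and $l$ are played with odds $\beta_k:\beta_l$, and their scores run toward the targets $a_{k,l}$ and $b_{k,l}$. Targets are proportional to odds, so the action with the higher mean tends to arrive first. It then moves up one level. Both targets grow by a large factor, which makes any head start in the next race negligible.

The decision maker cannot store the levels. Her odds must be a monotone function of the scores alone, and we obtain such a function as follows. For real $x,y$, call a pair of integers $k>l\ge0$ *admissible* if
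$$x\ge a_{k-1,l},\qquad y<b_{k,l},\qquad y<x\beta_l/\beta_{k-1}.$$
Let $R(x,y)$ be the least value of $\beta_l/\beta_k$ over admissible pairs, or $1$ if there are none.

**Lemma 1.** *$R$ takes values in $(0,1]$, is nonincreasing in $x$ and nondecreasing in $y$, and equals $1$ when $y\ge x$. Moreover, $R(x,y)\ge\beta_l/\beta_k$ in each of the following cases:*

*(i) $l=0$ and $x<a_{k,0}$;*

*(ii) $1\le l\le k$, $y\ge b_{k,l-1}$ and $x<\min\{a_{k,l},\,y\beta_k/\beta_{l-1}\}$.*

*Proof.* The set of admissible pairs is finite, grows with $x$, shrinks with $y$, and is empty when $y\ge x$. This proves the first sentence.

In case (i) or (ii), let $(k',l')$ be admissible. If $k'>k$, then $a_{k'-1,l'}\le x<a_{k,l}$ forces $l'<l$. This is impossible in case (i). In case (ii) it gives $y/x<\beta_{l'}/\beta_{k'-1}\le\beta_{l-1}/\beta_k$, a contradiction. So $k'\le k$. If $l'<l$, we are in case (ii) and $y<b_{k',l'}\le b_{k,l-1}$, again a contradiction. Hence $\beta_{l'}/\beta_{k'}\ge\beta_l/\beta_k$. ∎

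To get continuity and strict monotonicity, let $u(x)=(1+x)/(2+x)$ and define, for $0<y\le x$,
$$G_\infty(x,y)=\frac{u(y)}{u(x)}\int_0^1\!\!\int_0^1R(x-v,y+v')\,dv\,dv'.$$
To get Boundedness, define for $1\le\chi<\infty$
$$G_\chi(x,y)=\operatorname{median}\left\{\frac{f(y)}{\chi f(x)},\ G_\infty(x,y),\ \frac{\chi f(y)}{f(x)}\right\}.$$
For $\chi\in[1,\infty]$, our choice function is
$$p_i=\frac{w_i}{\sum_jw_j},\qquad w_i=G_\chi\big(\max_js_j,\ s_i\big).\tag{2}$$
Reading $1/\infty$ as $0$, we have
$$u(y)\min\left\{R(x,y),\frac{\chi f(y)}{f(x)}\right\}\le G_\chi(x,y)\le\max\left\{R(x-1,y+1),\frac{f(y)}{\chi f(x)}\right\}.\tag{3}$$

**Lemma 2.** *Rule (2) satisfies Axioms 5–7, and $p_i/p_j$ is strictly increasing in $\theta_i$ for $j\neq i$. If $\chi<\infty$, it also satisfies Axiom 8.*

*Proof.* $G_\chi$ is positive, continuous, strictly decreasing in $x$, strictly increasing in $y$, and equal to $1$ on the diagonal. Anonymity and Continuity follow. While $s_i$ is below the largest score, raising it increases $w_i$ and leaves the other weights unchanged. Once it is the largest, raising it keeps $w_i=1$ and lowers every other weight. This proves the claim on odds, and hence Axiom 6. Finally, $w_i/\theta_i$ is within a factor $\chi$ of $1/\max_j\theta_j$, so Axiom 8 holds with $\kappa=\chi^2$. ∎

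### 4.1 Discussion of Boundedness

Proposition 4 of MR asserts that Axioms 5–8 force $p_i=\theta_i/\sum_j\theta_j$. This holds when $\kappa=1$, but not in general: $p_i\propto\theta_iu(\theta_i)$ satisfies all four axioms with $\kappa=2$. We shall see that the size of $\kappa$ limits the speed of learning.

## 5 Efficiency and Optimality

### 5.1 Efficiency

Fix a regular environment, label the best action $1$, and let choices follow (2). We first reduce the randomness to a single variable.

Write $\nu^t=\rho+E[\pi_1^t\mid\mathcal F_t]$. There are constants $\bar\nu$ and $r_0\in(0,1)$ such that $\Delta\le\nu^t\le\bar\nu$ and $\rho+E[\pi_j^t\mid\mathcal F_t]\le r_0\nu^t$ for $j\ne1$. Choose $\varepsilon,r\in(0,1)$ with $r^2=(r_0+\varepsilon)/(1-\varepsilon)$, and put $\bar r=(1+r)/2$. Define a clock by
$$\tau_0=0,\qquad\tau_{t+1}-\tau_t=\frac{(1-\varepsilon)\nu^t}{\sum_jw_j^t}.$$
Since $1\le\sum_jw_j^t\le n$, we have $\tau_t\to\infty$ and $\tau_t\le\bar\nu t$. Regard scores and weights as functions of $\tau$, constant on each $[\tau_t,\tau_{t+1})$, and let $\Lambda_i(\tau)=\int_0^\tau w_i$. Then $\Lambda_i(\tau)\le\tau$, and
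$$\Lambda_i(\tau_t)=(1-\varepsilon)\sum_{v<t}\nu^vp_i^v.\tag{4}$$

**Lemma 3.** *There is a random variable $Z\ge1$, with $Ee^{cZ}<\infty$ for some $c>0$, such that for all $\tau\geq0$ and $j\ne1$,*
$$s_1\ge\Lambda_1-Z,\qquad s_j\le r^2\Lambda_j+Z,\qquad u(s_1)\ge r\ \text{ whenever }\Lambda_1\ge Z.$$

The next lemma describes one race. Here $v$ tracks the better action and $z$ the worse one.

**Lemma 4.** *Let $B\in[2,\infty]$, $0<a'<a$ and $0<b'<b$ satisfy*
$$\frac ba\le\frac{b'}{2a'},\qquad\frac{b'}b\Big(\frac a{a'}\Big)^{1/B}\le\bar r-r.\tag{5}$$
*Let $z$ be Lipschitz on $[a',a]$ with $z(a')\le\bar rb'$. Suppose that $z'(v)\le\max\{rb/a,\ z(v)/(Bv)\}$ at almost every $v$ where $\bar rb'\le z(v)<\min\{b,vb'/a'\}$. Then $z(v)\le\bar r\min\{b,vb'/a'\}$ on $[a',a]$.*

Both lemmas are proved in the Appendix. We can now state the main result.

**Proposition 2.** *Let $n\ge2$.*

*(a) Let $\omega(t)\to\infty$, and let $T$ satisfy Axioms 1–4; for instance, $T$ may be linear. There is a $p$ satisfying Axioms 5–7 such that, in every regular environment, $(T,p)$ is efficient and $W(t)=O(\omega(t)\log t)$.*

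*(b) Let $\delta>0$. There is a pair $(T,p)$ satisfying Axioms 1–8, with $T$ differentiable, such that, in every regular environment, $(T,p)$ is efficient and $W(t)=O(t^\delta)$.*

*Proof.* We use (2) and treat the two parts together.

**Step 1: Parameters.** In part (a), replace $\omega(t)$ by $\max\{4,\inf_{v\ge t}\omega(v)\}$, so that it is nondecreasing. For $m\ge1$, let $g_m$ be the largest integer $g\in[2,m+2]$ with $g^g\le\omega(m)$. For $m\le0$, let $g_m=2$. Set
$$\gamma_{-3}=1,\qquad\gamma_m=g_m\gamma_{m-1},\qquad\beta_m=\exp(\gamma_{m-3}),\qquad B=\chi=\infty.$$
In part (b), take an integer $D>1/\delta$ and set
$$f(x)=\frac x{\log(e+x)},\quad\rho=0,\quad\gamma_m=(m+1)!,\quad\beta_m=\gamma_m^D,\quad B=2D+2,\quad\chi=B^2.$$
Here $f$ is smooth with $f'>0$, so $T$ is differentiable. None of these choices depends on the environment.

In both parts, (5) holds for
$$(a',b',a,b)=(a_{k-1,l},\,b_{k-1,l},\,a_{k,l},\,b_{k,l})\tag{6}$$
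whenever $k\ge1$, $l\ge0$ and $k+l$ is large. Indeed, the first inequality follows from $\beta_k\ge2\beta_{k-1}$, and the left side of the second is at most $g_{k+l}^{-1/2}$.

Let $k_0$ and $C_0$ be large deterministic constants, which may depend on the environment and $\theta^0$. From now on, $k$ is the least integer $k\ge k_0$ such that
$$\gamma_k\ge C_0Z\ \text{ in part (a)},\qquad(\log\gamma_k)^2\ge C_0Z\ \text{ in part (b)}.$$
In both parts $Z\le\gamma_k$. Steps 2 and 3 hold path by path.

**Step 2: The best action takes the lead.** Put $x=r^2\tau+Z$ and $y=\Lambda_1-Z$, so that initially $(x,y)=(Z,-Z)$. By Lemma 3, $s_1\ge\max\{y,s_1^0\}$ and every other score is at most $x$. If action 1 has the largest score, then $w_1=1$. Otherwise (3) applies. Either way,
$$\frac{dy}{dx}\ge\frac{u(s_1)}{r^2}\min\left\{R(x,y),\frac{\chi f(\max\{y,s_1^0\})}{f(x)}\right\}.\tag{7}$$
The factor $u(s_1)/r^2$ is always at least $1/2$, and is at least $1/r$ when $y\ge0$. In part (b), $f(y)/f(x)\ge y/x$ for $0<y\le x$, while for $y>x$ the minimum in (7) is $1$. Thus in both parts the inverse function $x(y)$ satisfies
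$$\frac{dx}{dy}\le\max\left\{\frac r{R(x,y)},\frac x{By}\right\}\qquad(y>0).\tag{8}$$
We set $x(y)=\infty$ if the value $y$ is never reached. Whenever we apply Lemma 4 to $x(y)$, we apply it to $\min\{x(y),b\}$, which is Lipschitz.

We claim that
$$x(b_{k,l})\le\bar r\,a_{k,l}\qquad(0\le l\le k).\tag{9}$$

Consider first $l=0$. By Lemma 1(i), $R\ge\beta_0/\beta_k$ while $x<a_{k,0}$. In part (a), (7) then gives
$$\min\{x(b_{k,0}),a_{k,0}\}\le Z+2Z\beta_k+r\beta_k\gamma_k\le\bar r\,a_{k,0},$$
provided $C_0\ge3/(\bar r-r)$.

In part (b) we have $\beta_0=1$. For $\beta_k\gamma_k^{1/4}\le x\le\bar r\beta_k\gamma_k^{1/3}$ and $k_0$ large, (7) gives
$$\frac{dy}{dx}\ge\frac12\min\left\{\frac1{\beta_k},\frac{\chi\theta_1^0\log x}x\right\}=\frac{\chi\theta_1^0\log x}{2x}.$$
Over this range $y$ gains at least a positive constant times $(\log\gamma_k)^2$, which exceeds $Z+1$ if $C_0$ is large. Hence $x(1)\le\bar r\beta_k\gamma_k^{1/3}$. Apply Lemma 4 to (8) with
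$$(a',b',a,b)=(1,\ \beta_k\gamma_k^{1/3},\ \gamma_k,\ \beta_k\gamma_k),$$
which satisfies (5) for large $k_0$. This gives (9) for $l=0$.

To pass from $l-1$ to $l$, apply Lemma 4 to $x(y)$ with $(a',b',a,b)=(b_{k,l-1},a_{k,l-1},b_{k,l},a_{k,l})$. This is (6) with the indices exchanged. The required differential inequality follows from (8) and Lemma 1(ii). This proves (9).

Since $b_{k,k}=a_{k,k}$, we get $y>x$ before clock time $\sigma=a_{k,k}/r^2$. While $y>x$, action 1 has the largest score, so $y$ grows at rate $1$ in $\tau$ and $x$ at rate $r^2$. The inequality therefore persists. For all $\tau\ge\sigma$, action 1 leads and $s_1\ge\tau-\sigma$.

**Step 3: The other actions lose all later races.** Fix $j\ne1$. Now put $l=k+1$, $x=\tau-\sigma-1$ and $y=r^2\Lambda_j+Z+1$. For $x>0$, Step 2, Lemma 3 and (3) give
$$\frac{dy}{dx}=r^2w_j,\qquad w_j\le\max\left\{R(x,y),\frac{f(y)}{\chi f(x)}\right\}.\tag{10}$$
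At $x=a_{l,l}$ we have $y\le r^2a_{l,l}+a_{k,k}+Z+2\le\bar r\,b_{l,l}$ for large $k_0$, because $Z\le a_{k,k}$ and $a_{k,k}/a_{l,l}\le1/g_{2l}$.

Apply Lemma 4 successively on the intervals $[a_{m-1,l},a_{m,l}]$, $m=l+1,l+2,\dots$, using (6) with $m$ in place of $k$. In the region specified by that lemma, $(m,l)$ is admissible, so $R\le\beta_l/\beta_m=b/a$. This verifies its hypothesis in part (a). In part (b), that region also has
$$y\ge\bar r\gamma_{m+l-1}\ge\gamma_{m+l}^{1/2},\qquad x\le\gamma_{m+l}^{D+1}\le y^B.$$
Hence $\log(e+x)\le B\log(e+y)$ and $f(y)/(\chi f(x))\le y/(Bx)$, as required. We obtain
$$y\le\bar r\min\{b_{m,l},\ x\beta_l/\beta_{m-1}\}\qquad\text{for }a_{m-1,l}\le x\le a_{m,l},\ m>l.\tag{11}$$
Thus $R(x,y)\to0$ and $y/x\to0$. In part (b), the latter implies $f(y)/f(x)\to0$. By (10), $p_j\le w_j\to0$, which proves efficiency.

**Step 4: Expectations.** For large $t$, let $K$ be the least integer with $\beta_K\ge\bar\nu t$. Then $\tau_t\le a_{m,l}$ for $m=\max\{K,l+1\}$. Since $y$ is increasing, (4) and (11) give a constant $C$ such that
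$$W(t)\le C\,E\big[\beta_l\,\gamma_{l+\max\{K,l+1\}}\big].\tag{12}$$
Here $K$ is deterministic, while $l$ is a nondecreasing function of $Z$ that tends to infinity with $Z$.

In part (a), minimality of $k$ gives $\gamma_{l-2}<C_0Z$ for large $Z$. Hence $l=O(\log Z)$ and
$$\log\beta_l=\gamma_{l-2}/g_{l-2}=o(Z).$$
Also $\gamma_{K-4}=\log\beta_{K-1}<\log(\bar\nu t)$, so $2K\le t$ for large $t$. If $l<K$, the inequality $g^d\le g^g+d^d$ for $g,d\ge1$ yields
$$\gamma_{l+K}\le\gamma_{K-4}\,g_{2K}^{\,l+4}\le\log(\bar\nu t)\big(\omega(t)+(l+4)^{l+4}\big).$$
If $l\ge K$, we use $\gamma_{2l+1}\le8(2l+3)^{2l+1}$. The variable in (12) is therefore at most $e^{o(Z)}\omega(t)\log t$, where the first factor does not depend on $t$. That factor is integrable by Lemma 3, which proves (a).

In part (b), minimality gives $\log\gamma_l=O(\sqrt Z)$. Since $\gamma_{l+m}\le2^{l+m+1}\gamma_l\gamma_m$, the variable in (12) is at most $e^{O(\sqrt Z)}2^K\gamma_K$. From $K!=\gamma_{K-1}<(\bar\nu t)^{1/D}$ we get $K=o(\log t)$ and $2^K\gamma_K\le t^{1/D+o(1)}$. Lemma 3 and $1/D<\delta$ prove (b). ∎

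### 5.2 Optimality

We first show that the factor $\omega$ cannot be removed. A fast learner must soon return to a slightly better action that had an unlucky start. By Monotonicity, she then also plays a slightly worse action that had an ordinary start, at least until the unlucky score would have caught up. This effect repeats on ever longer time scales and compounds.

Let $\mathcal E_q$ be the i.i.d. environment in which action 1 pays $1/2$, action 2 pays $1$ with probability $q$ and $0$ otherwise, and any further action pays $0$. It is regular for $q\ne1/2$. Write $W_q$ for the expected number of mistakes in $\mathcal E_q$.

**Proposition 3.** *Fix $\theta^0$ and let $T$ satisfy Axioms 1–4. Suppose that either*

*(i) $n=2$ and $p$ satisfies Axiom 6, or*

*(ii) $n\ge2$, $\rho=0$, $p$ is positive, and $p_2/p_1$ is nondecreasing in $\theta_2$.*

*If $W_0(t)=O(\log t)$, then for every $\alpha\ge1$ there is $q\ne1/2$ such that $W_q(t)$ is not $O((\log t)^\alpha)$. In particular, $W(t)=O(\log t)$ fails in some regular environment.*

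By Lemma 2, rule (2) falls under (ii) for every $n$ when $\rho=0$.

*Proof.* In case (ii), the scores of actions $3,\dots,n$ never change. Delete the periods in which they are played. The mistakes in the first $t$ remaining periods number at most the mistakes in the first $2t$ original periods. In both cases, therefore, it suffices to treat two actions, with the probability of action 2 nondecreasing in $s_2$.

Suppose that $W_q(t)=O((\log t)^\alpha)$ for every $q\ne1/2$. Choose an integer $K\ge1$ with $W_0(t)\le(K/4)\log t$ for $t\ge2$. Put $M=2K+4$, and take an integer
$$L>\max\{4K,(M+1)^\alpha\}.$$
Let $q_\pm=\frac12\pm\frac1{16L}$, and abbreviate the subscripts $q_\pm$ to $\pm$. Let $N(m)$ be the number of plays of action 2 before the $m$th play of action 1, with $N(m)=\infty$ if that play never occurs.

**Step 1: A coupling.** Consider two learners who start with the same $s_1$. Draw in advance the payoffs of their successive plays of action 2, and let both choose by the same uniform random variable in each period. Suppose that, for each $k<J$, the first learner's $s_2$ after $k$ plays of action 2 is at least the second learner's after $k$ plays. Then their numbers $n_2,n_2'$ of plays of action 2 always satisfy
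$$n_2\ge\min\{J,n_2'\}.\tag{13}$$
Indeed, whenever $n_2=n_2'<J$, they have the same $s_1$, and the first chooses action 2 if the second does.

We couple the payoffs $\xi_k^-\le\xi_k^+$ of action 2 in $\mathcal E_-$ and $\mathcal E_+$ so that the differences are i.i.d. Bernoulli with mean $1/(8L)$. Chernoff bounds give
$$P\Big(\sum_{k\le d}\xi_k^-<\frac d4\Big)\le e^{-d/32},\qquad P\Big(\sum_{k\le Ld}(\xi_k^+-\xi_k^-)>\frac d4\Big)\le e^{-d/32}.\tag{14}$$

**Step 2: Recovery from bad luck.** Let $m$ be large. In $\mathcal E_0$, Markov's inequality applied to the first $2m$ periods gives $P_0(N(m)\le K\log m)\ge1/2$. So some $k_m\le K\log m$ satisfies $P_0(N(m)=k_m)\ge1/(2K\log m+2)$.

In $\mathcal E_+$, consider the event that $N(m)=k_m$ and all these $k_m$ plays paid zero. Since $1-q_+>1/e$, its probability is at least $m^{-K-1}$. On this event, the scores just after the $m$th play of action 1 are
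$$\big(s_1^0+(\tfrac12+\rho)m,\ \ s_2^0+\rho k_m\big).\tag{15}$$
Start a learner at (15) in $\mathcal E_+$ and run her for $m^M$ periods. By the Markov property and $W_+(t)=O(\sqrt t)$, her expected number of plays of action 1 is at most
$$m^{K+1}W_+(2m+m^M)=O(m^{M-1}).$$
She therefore plays action 2 at least $m^M/2$ times with probability at least $1-c/m$, where $c$ does not depend on $m$.

**Step 3: Mistakes multiply.** For large $m$ and integers $d$ with $K\log m\le d\le m/(2L)$, we claim that
$$P_-\big(N(m)\ge d,\ N(m^{M+1})<Ld\big)\le c/m+2e^{-d/32}.\tag{16}$$
By (14), we may discard the event that the first $d$ payoffs of action 2 total less than $d/4$. We may also assume that $N(m)$ is finite.

Condition on any history up to the $m$th play of action 1 in which action 2 was played at least $d$ times and earned at least $d/4$. Then $s_1$ is as in (15), and $s_2$ exceeds its value in (15) by at least $d/4$. Couple the continuation with the learner of Step 2, using fresh payoffs. By (14), the condition for (13) holds with $J=Ld$, except with probability $e^{-d/32}$. Outside a further event of probability $c/m$, action 2 is thus played at least $Ld$ times in the next $m^M$ periods. Since $m+m^M\le m^{M+1}$, this proves (16).

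**Step 4: Starting and iterating.** Let $m=\lceil e^{3d}\rceil$ and let $d\to\infty$. Start a learner at $s^0$ in $\mathcal E_+$, conditioned on her first $d$ payoffs from action 2 being zero. Her expected number of mistakes in $m$ periods is at most $e^dW_+(m)=o(m)$. Couple her, as the second learner, with an unconditioned learner in $\mathcal E_-$. Outside the two events in (14), the condition for (13) holds with $J=Ld$. Hence $P_-(N(m)\ge Ld)\to1$.

Put $m_j=m^{(M+1)^j}$ and $d_j=L^{j+1}d$. For large $d$, we have $K\log m_j\le d_j\le m_j/(2L)$ for all $j\ge0$. The sum over $j$ of the corresponding bounds (16) tends to zero as $d\to\infty$. So for one large $d$, with probability at least $1/2$ we have $N(m_j)\ge d_j$ for all $j$. It follows that
$$W_-(2m_j)\ge L^{j+1}d/2,\qquad\text{whereas}\qquad\log(2m_j)=O\big((M+1)^j\big).$$
Since $L>(M+1)^\alpha$, this contradicts $W_-(t)=O((\log t)^\alpha)$. ∎

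Our last result shows that Boundedness forces a positive exponent. If propensities grow quickly with scores, early luck is too hard to undo. If they grow slowly, inferior actions are tried too often.

**Proposition 4.** *Let $T$ satisfy Axioms 1–4, and let $p$ satisfy Axiom 8 with constant $\kappa$. Suppose payoffs are i.i.d. over time, with finite means $\mu_1>\mu_2\ge\dots\ge\mu_n$ and $\mu_2>0$. Then*
$$\limsup_{t\to\infty}\frac{\log W(t)}{\log t}\ge\frac{\mu_2+\rho}{\kappa(\mu_1+\rho)}\ge\frac{\mu_2}{\kappa\mu_1}.$$

*Proof.* Put $\nu_i=\mu_i+\rho$ and $F(x)=\int_0^xdv/f(1+v)$. Draw the successive payoffs of each action in advance, and let $\sigma_{i,k}$ be the score of $i$ after $k$ plays. Almost surely $\sigma_{i,k}/k\to\nu_i$. Since $f$ is increasing, comparison with an integral gives, when $\nu_i>0$,
$$H_i(N):=\sum_{k<N}\frac1{f(\sigma_{i,k})}=(1+o(1))\frac{F(\nu_iN)}{\nu_i}+O(1)\quad\text{a.s.}\tag{17}$$
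Indeed, for each $\epsilon\in(0,1)$ we eventually have $1+(1-\epsilon)\nu_i(k+1)\le\sigma_{i,k}\le1+(1+\epsilon)\nu_ik$. Up to a bounded term, the sum therefore lies between $F(\nu_iN)/((1+\epsilon)\nu_i)$ and $F(\nu_iN)/((1-\epsilon)\nu_i)$.

*Case 1: $\liminf_{x\to\infty}F(x)/\log x=0$.* As long as only action 2 has been played, Axiom 8 gives $p_2\ge(1+c/\theta_2)^{-1}\ge e^{-c/\theta_2}$, where $c=\kappa\sum_{j\ne2}\theta_j^0$. Given the payoff sequences, action 2 is thus played in all of the first $t$ periods with probability at least $e^{-cH_2(t)}$. By (17), there are constants $c',c''>0$ with
$$W(t)\ge c't\,e^{-c''F(\nu_2t)}.$$
Hence the upper limit equals $1$.

*Case 2: $F(x)\ge c\log x$ for some $c>0$ and all large $x$.* Fix $0<\eta<\zeta<\nu_2/(\kappa\nu_1)$. There are arbitrarily large $x$ such that
$$F(x^\eta)\le\zeta F(x).\tag{18}$$
Otherwise, iteration from a large $x$ would give $c\eta^{-m}\log x\le F(x^{\eta^{-m}})\le\zeta^{-m}F(x)$ for all $m$, which is impossible.

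Let $N_i$ count the plays of $i$ in the first $t$ periods. The process $H_i(N_i)$ has increments in $[0,1/\theta_i^0]$ and compensator $A_i=\sum_{v<t}p_i^v/\theta_i^v$. The martingale $H_i(N_i)-A_i$ has predictable variance at most $A_i/\theta_i^0$. Almost surely, it converges if $A_i$ stays bounded and is $o(A_i)$ otherwise (Williams, 1991, Chapter 12).

Some action is played infinitely often. Its $H_i(N_i)$ diverges, because $\sigma_{i,k}=O(k)$ and $F$ is unbounded. By Axiom 8, $A_i\le\kappa A_j$ for all $i,j$. Hence all the $A_j$ diverge, all actions are played infinitely often, and (17) gives
$$\liminf_{t\to\infty}\frac{F(\nu_2N_2)}{F(\nu_1N_1)}\ge\frac{\nu_2}{\kappa\nu_1}>\zeta\quad\text{a.s.}$$

Let $x\to\infty$ subject to (18), and take $t=\lceil2x/\nu_1\rceil$. With probability tending to one, either $N_1<t/2$, or $F(\nu_2N_2)>\zeta F(x)\ge F(x^\eta)$. In both cases the number of mistakes is at least a positive constant times $t^\eta$. Let $\eta$ increase to $\nu_2/(\kappa\nu_1)$. ∎

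## 6 Relation to Other Procedures

### 6.1 Proportional Rules and Urns

The case $\kappa=1$ consists of the rules $p_i\propto f(s_i)$. With deterministic payoffs, these are nonlinear Pólya urns of the kind studied by Gottfried and Grosskinsky (2023), who give conditions under which the fittest color takes the whole market share.

Proposition 4 shows that no choice of $f$ brings the exponent of expected mistakes below $\mu_2/\mu_1$. This is the known almost sure exponent of the linear rule. The procedure in Proposition 2(b) obeys the same axioms and has a smaller exponent in every regular i.i.d. environment with $\mu_2/\mu_1>\delta$.

### 6.2 Bandit Algorithms and Sources of the Arguments

The rate $\omega(t)\log t$ is known for procedures outside the axioms. Vakili, Liu and Zhao (2011) obtain it with an exploration schedule and sample means. Shah, Blanchet and Johari (2018) let each action accumulate a target reward and then compare numbers of plays, using a known horizon. Denisov and Walton (2020) obtain it for Bernoulli payoffs with a Markov rule that reweights payoffs by choice probabilities and revises the state of actions not played. We share with these papers the use of a slowly diverging factor to handle an unknown margin. What is new in Proposition 2(a) is that cumulative payoffs alone suffice, under a fixed monotone choice function.

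The shape of $R$ was suggested by divisor methods of apportionment (Balinski and Young, 1982). The clock is in the spirit of the continuous-time embedding of urns (Athreya and Karlin, 1968). Step 2 of Proposition 3 is a change of measure as in Lai and Robbins (1985). The iterated coupling is what turns it into a bound above $\log t$.

## 7 Conclusions

In regular environments, MR's eight axioms allow any positive exponent in the expected number of mistakes, but not exponent zero. Without Boundedness they allow any rate that exceeds $\log t$ by a diverging factor. With two actions, they do not allow $\log t$ itself.

These results concern growth rates in a fixed environment. The constants can be very large, and we do not offer rule (2) as a description of observed behavior. With three or more actions, we have excluded $O(\log t)$ without Boundedness only under condition (ii) of Proposition 3. Whether Axioms 1–7 alone exclude it there remains open.

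## 8 Appendix

### 8.1 Proof of Lemma 3

Put $X_i^t=\pi_i^t+\rho$. The exponential moment bound gives
$$E[e^{\pm\lambda X_i^t}\mid\mathcal F_t]=1\pm\lambda E[X_i^t\mid\mathcal F_t]+O(\lambda^2)$$
as $\lambda\to0$, uniformly over actions, periods and histories. Since $\nu^t\ge\Delta$, we can fix $\lambda>0$ such that
$$E[e^{-\lambda X_1^t}\mid\mathcal F_t]\le1-\lambda(1-\varepsilon)\nu^t,\qquad E[e^{\lambda X_j^t}\mid\mathcal F_t]\le1+\lambda(r_0+\varepsilon)\nu^t\quad(j\ne1).$$
Score $i$ increases by $X_i^t$ with probability $p_i^t$ and is otherwise unchanged. By (4) and $1+z\le e^z$, the processes
$$\exp\big\{\lambda(\Lambda_1(\tau_t)-s_1^t)\big\},\qquad\exp\big\{\lambda(s_j^t-r^2\Lambda_j(\tau_t))\big\}\quad(j\ne1)$$
are nonnegative supermartingales.

Let $Z'\geq0$ be the supremum, over all $t$ and $j\neq1$, of $\Lambda_1(\tau_t)-s_1^t$ and $s_j^t-r^2\Lambda_j(\tau_t)$. The maximal inequality for nonnegative supermartingales gives $P(Z'>z)=O(e^{-\lambda z})$.

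Between consecutive clock times, each $\Lambda_i$ increases by at most $\bar\nu$. So the first two claims hold with $Z=Z'+\bar\nu+1/(1-r)$. If $\Lambda_1\ge Z$, then $s_1\ge1/(1-r)$, and hence $u(s_1)\ge r$. ∎

### 8.2 Proof of Lemma 4

Define
$$\hat z(v)=\bar rb'(v/a')^{1/B}+r(b/a)(v-a').$$
Differentiation shows that $\hat z'\ge\max\{rb/a,\ \hat z/(Bv)\}$. The first inequality in (5), together with $B\ge2$, gives $\hat z'\le\bar rb'/a'$. The second gives $\hat z(a)\le\bar rb$. Therefore
$$\bar rb'\le\hat z(v)\le\bar r\min\{b,vb'/a'\}\qquad\text{on }[a',a].$$

Suppose that $z>\hat z$ somewhere. Since $z(a')\le\hat z(a')$ and $\bar r<1$, there is an interval $(v_0,v_1)$ with $z(v_0)=\hat z(v_0)$ on which $\hat z<z<\min\{b,vb'/a'\}$. On this interval the hypothesis gives $(z-\hat z)'\le(z-\hat z)/(Bv)$ almost everywhere. Gronwall's inequality then gives $z\le\hat z$ there, a contradiction. ∎
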